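\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EEE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\ZZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{Optimal sparsification of H\"older energies of order $p>2$ with applications to Kolmogorov-Chentsov inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
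\maketitle

\begin{abstract}
We consider sums of $p$-th powers of H\"older seminorms of real functions on a set of $n$ points, where $p>2$. They include the $p$-energies of weighted graphs and of weighted hypergraphs of arbitrary rank. We show that such a sum is approximated within a factor $1\pm\eps$, simultaneously for all functions, by a reweighted sum of at most $K_p\,n\,\eps^{-p}$ of its terms. For $n^{-1/p}\le\eps\le1/2$ this is optimal up to the constant $K_p$, already for the complete graph. Thus the theorem of Batson, Spielman and Srivastava has a sharp counterpart for every $p>2$. As a consequence, for such $p$, a Kolmogorov-Chentsov inequality on $n$ points keeps its best constant up to the factor $(1+\eps)/(1-\eps)$ when the moment condition is imposed on only $K_p\,n\,\eps^{-p}$ suitable pairs. This holds for processes with values in any metric space. The proof combines a graded form of pair reduction with a short description of a Poisson series representation of the process.

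\smallskip
\emph{Keywords}: Kolmogorov-Chentsov type theorems, pair reduction, sparsification, $p$-energy, Rademacher averages, chaining.
\end{abstract}

\section{Introduction and main result}\label{sec:intro}

Let $\Theta$ be a finite set with $n\ge2$ elements. Every symmetric function $\lambda\colon\Theta^2\to[0,\infty[$ defines a seminorm
\begin{equation}\label{eq:seminorm}
\|f\|:=\max_{\theta,\vartheta\in\Theta}\lambda(\theta,\vartheta)\,|f(\theta)-f(\vartheta)|,\qquad f\in\RRR^\Theta,
\end{equation}
which will be called a \emph{H\"older seminorm}. If $\Theta$ carries a metric, then the H\"older constant of any order and the modulus of continuity at any scale are of this form. So are a single increment and the oscillation over a subset. By a \emph{H\"older energy} of order $p$ we mean a finite sum of $p$-th powers of H\"older seminorms. Our main result is the following.

\begin{theorem}\label{thm:main}
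For every $p>2$ there is a finite constant $K_p$, depending on $p$ only, with the following property. Let $(\|\cdot\|_e)_{e\in E}$ be a finite family of H\"older seminorms on $\RRR^\Theta$, and let $\eps\in]0,1[$. Then there exist weights $w_e\ge0$, at most $K_p\,n\,\eps^{-p}$ of them nonzero, such that
\begin{equation}\label{eq:main}
(1-\eps)\sum_{e\in E}\|f\|_e^p\le\sum_{e\in E}w_e\|f\|_e^p\le(1+\eps)\sum_{e\in E}\|f\|_e^p
\quad\text{for all }f\in\RRR^\Theta.
\end{equation}
\end{theorem}

\begin{remark}
If every seminorm is a multiple of one increment, then the sum is the $p$-energy of a weighted graph. Multiples of oscillations give the $p$-energy of a weighted hypergraph, with no restriction on the size of the hyperedges. For $\eps\le1/2$ the complete graph requires $c_p\,n\min\{n,\eps^{-p}\}$ terms (Proposition~\ref{prop:lower}). Hence the order $n\eps^{-p}$ is exact for $n^{-1/p}\le\eps\le1/2$.
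\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is an existence result, and we do not give an efficient algorithm. The constant $K_p$ is not optimized. The value obtained tends to infinity both as $p\downarrow2$ and as $p\to\infty$.
\end{remark}

The question comes from the Kolmogorov-Chentsov theorem of Kr\"atschmer and Urusov \cite{KU}. In a general metric space a net of $n$ points may contain of the order of $n^2$ pairs of neighbours, while chaining can only afford about $n$ of them. The way out in \cite[Lemma~6.1]{KU}, which extends \cite[Lemma~B.2.7]{Tal14}, is a \emph{pair reduction}: the increments over all pairs at distance at most $c$ are controlled by those over $2n$ pairs at distance $O(c\ln n)$. One would like to know how much is really lost when only $O(n)$ pairs are kept. By Theorem~\ref{thm:main}, almost nothing need be lost.

To state this, let $a(\theta,\vartheta)=a(\vartheta,\theta)>0$ be given for $\theta\ne\vartheta$, for instance $a=M d_\Theta^{\,q}$ with a metric $d_\Theta$. For a process $(X_\theta)_{\theta\in\Theta}$ with values in a metric space $(\cX,d_\cX)$ we always assume that the distances $d_\cX(X_\theta,X_\vartheta)$ are measurable, and we consider the condition
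\begin{equation}\label{eq:moment}
\EEE\left[d_\cX(X_\theta,X_\vartheta)^p\right]\le a(\theta,\vartheta).
\end{equation}

\begin{corollary}\label{cor:pairs}
Let $p>2$ and $\eps\in]0,1[$, and let $\|\cdot\|$ be any seminorm on $\RRR^\Theta$ that vanishes on constants. Denote by $L$ the supremum of $\EEE[\|X\|^p]$ over the real processes that satisfy \eqref{eq:moment} for all pairs. Then there is a set $U$ of at most $K_p\,n\,\eps^{-p}$ pairs with the following properties.

(i) Every real process that satisfies \eqref{eq:moment} for the pairs in $U$ fulfills $\EEE[\|X\|^p]\le\frac{1+\eps}{1-\eps}L$.

(ii) If $\|\cdot\|$ has the form \eqref{eq:seminorm}, then every process with values in any metric space that satisfies \eqref{eq:moment} for the pairs in $U$ fulfills
\[
\EEE\Big[\max_{\theta,\vartheta\in\Theta}\lambda(\theta,\vartheta)^p\,d_\cX(X_\theta,X_\vartheta)^p\Big]\le\frac{1+\eps}{1-\eps}\,L.
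\]
\end{corollary}

Approximations of the type \eqref{eq:main} have been studied mostly for $p\le2$. Batson, Spielman and Srivastava \cite{BSS} proved that $O(n\eps^{-2})$ terms suffice for sums of squares of linear forms, and so for graphs with $p=2$. Reis and Rothvoss \cite{RR26} recently obtained the same bound for sums of absolute values of linear forms. For hypergraphs with $p=2$, the bound $O(n\eps^{-2}\ln n\ln r)$ in terms of the rank $r$ is due to \cite{JLS} and \cite{Lee}, and the factor $\ln r$ was removed in \cite{LZ}. Sums of general seminorms are treated in \cite{JLLS}.

For $p>2$ the theory of general linear forms cannot give a linear bound. It yields $n^{p/2}$ terms up to logarithmic factors for fixed $\eps$, and the power $n^{p/2}$ is necessary in that generality (see \cite{BLM}). For graphs this is nontrivial only if $p<4$, which is the range in which Kalman and Krauthgamer \cite{KK} sparsify nonlinear resistance metrics (their $q$ is our $p$). Spanners give nearly linear size for all $p$, but with an approximation factor that grows with $n$ (see \cite{ABKS}). We know of no earlier bound that is linear in $n$ for some $p>2$, even for graphs. Since the resistance between $\theta$ and $\vartheta$ is determined by the least energy of a function with $f(\theta)-f(\vartheta)=1$, Theorem~\ref{thm:main} also gives sparsifiers of linear size in the sense of \cite{KK} for all $p>2$.

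\medskip
Theorem~\ref{thm:main} will be deduced from a statement about random processes. Call a real process $X=(X_\theta)_{\theta\in\Theta}$ \emph{admissible} for the family $(\|\cdot\|_e)_{e\in E}$ if $\EEE[\|X\|_e^p]\le1$ for all $e\in E$, and put
\[
\cK_E:=\big\{(\EEE[\|X\|_e^p])_{e\in E}\mid X\text{ admissible}\big\}\subseteq[0,1]^E.
\]
The next result says that this set is small as soon as $E$ is much larger than $\Theta$.

\begin{proposition}\label{prop:rad}
Let $p>2$, let $(\|\cdot\|_e)_{e\in E}$ be a family of $m$ H\"older seminorms on $\RRR^\Theta$, and let $\xi$ be uniformly distributed on $\{-1,1\}^E$. Then, with a finite constant $K_p'$ depending on $p$ only,
\[
\EEE\Big[\sup_{v\in\cK_E}\langle\xi,v\rangle\Big]\le K_p'\,n^{1/p}\,m^{1-1/p}.
\]
\end{proposition}

Several known ideas enter the proofs. The graded pair reduction (Lemma~\ref{lem:graded}) is a deterministic version of the hierarchy of Thorup and Zwick \cite{TZ}, and it is close to Bednorz's chaining with balls of prescribed measure \cite{Bed}. Poisson series as in \cite{LWZ} are used to turn moments into a few large values, in the manner of the max-stable sketches of \cite{ST} and \cite{And}. Adding up values that carry the same random name goes back to \cite{CCF}, and describing a point set by rounded displacements along a hierarchy appears in \cite{IW}. Chaining with Shannon entropy is as in \cite{RZ} and \cite{AAV}. Sparsification by repeated partial colouring follows \cite{RR20}. Partial colourings are obtained by maximizing a random linear function in \cite{ES} and, with a penalty term, in \cite{Vau}.

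The main new step is Lemma~\ref{lem:decode}. It recovers increments from a description of entropy $O(n)$, with an error bound that splits into a term for the seminorm and a term for each endpoint. No term depends on the pair. Therefore no union bound over pairs is needed, and no logarithm appears.

\medskip
Section~\ref{sec:example} shows that Theorem~\ref{thm:main} is sharp. Section~\ref{sec:KC} contains the applications to Kolmogorov-Chentsov inequalities. The proofs of Proposition~\ref{prop:rad} and Theorem~\ref{thm:main} are given in Section~\ref{sec:proofs}, and two standard entropy inequalities are recalled in the appendix.

\section{Example: The complete graph}\label{sec:example}

Let $E$ consist of all two-point subsets of $\Theta$, and let $\|f\|_{\{\theta,\vartheta\}}:=|f(\theta)-f(\vartheta)|$. The following argument tests a sparsifier on a point and its neighbours, as in the lower bound of \cite{BSS} for $p=2$.

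\begin{proposition}\label{prop:lower}
Let $p>2$ and $\eps\in]0,1/2]$. If weights $w_e\ge0$ satisfy \eqref{eq:main} for this family, then the number of nonzero weights is at least
\[
\frac n2\,\min\Big\{\frac{n-1}4,\ \big(4(2^p+1)\eps\big)^{-p}\Big\}.
\]
\end{proposition}

\begin{proof}
Write $\cE$ and $\cE_w$ for the original and the reweighted energy. Fix $\theta$, let $B$ be the set of those $\vartheta$ with $w_{\{\theta,\vartheta\}}>0$, and put $k:=\card(B)$ and $D:=\sum_{\vartheta\in B}w_{\{\theta,\vartheta\}}$. The choice $f=\eins_{\{\theta\}}$ gives $D\ge(n-1)/2$, and in particular $k\ge1$.

Suppose that $k\le(n-1)/4$. Put $\delta:=k^{-1/p}$ and $f_\pm:=\eins_{\{\theta\}}\mp\delta\eins_B$. The absolute increments of $f_+$ and $f_-$ differ only on the pairs joining $\theta$ to $B$. Hence
\[
(\cE_w-\cE)(f_+)-(\cE_w-\cE)(f_-)=(D-k)\big((1+\delta)^p-(1-\delta)^p\big)\ge\frac{(n-1)\delta}2.
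\]
On the other hand $\cE(f_\pm)\le2^p(n-1)+k(n-1)\delta^p=(2^p+1)(n-1)$. So \eqref{eq:main} forces $\delta\le4(2^p+1)\eps$, that is, $k\ge(4(2^p+1)\eps)^{-p}$. Summation over $\theta$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:metric}
For graphs, \eqref{eq:main} extends by integration to functions with values in an $L^p$-space. It does not extend to all metric spaces. Indeed, suppose that it holds for the complete graph with arbitrary metrics on $\Theta$ in place of $|f(\theta)-f(\vartheta)|$, and let $U$ be the support of $w$. Test it with the metric equal to $1$ on all pairs, and with the metric equal to $2$ on $U$ and to $1$ elsewhere. This gives $\card(U)\ge(\frac{1-\eps}{1+\eps}-2^{-p})\binom n2$, which is quadratic in $n$ for $\eps\le1/3$. Corollary~\ref{cor:pairs}~(ii) nevertheless holds for all metric spaces.
\end{remark}

\section{Kolmogorov-Chentsov inequalities}\label{sec:KC}

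We first derive Corollary~\ref{cor:pairs}. The separation argument at the beginning is the usual one behind Pietsch's domination theorem; see \cite{Tal90} for its use with increment conditions.

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
The seminorm is dominated by a multiple of the sum of all absolute increments, so $L<\infty$. We may assume that it is not identically zero, so that $L>0$. For $e=\{\theta,\vartheta\}$ put $u_e(f):=|f(\theta)-f(\vartheta)|^p/a(\theta,\vartheta)$.

The convex hull of $\{u(f)\mid\|f\|=1\}$ does not meet the open convex set $\{u\mid\max_eu_e<1/L\}$. Otherwise a multiple of a finitely valued process would contradict the definition of $L$. Separating the two sets, we find a probability vector $(\mu_e)$ such that
\begin{equation}\label{eq:pietsch}
\|f\|^p\le L\sum_e\mu_eu_e(f)\quad\text{for all }f\in\RRR^\Theta.
\end{equation}
Apply Theorem~\ref{thm:main} to the energy $\sum_e\mu_eu_e$, and let $U$ be the support of the weights $w$. Then
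\begin{equation}\label{eq:pietsch2}
\|f\|^p\le\frac L{1-\eps}\sum_{e\in U}w_e\mu_eu_e(f)\quad\text{for all }f\in\RRR^\Theta.
\end{equation}
Next take real processes $X^l$ that satisfy \eqref{eq:moment} for all pairs and for which $\EEE[\|X^l\|^p]\to L$. By \eqref{eq:pietsch} we have $\EEE[u_e(X^l)]\to1$ whenever $\mu_e>0$. The upper bound in \eqref{eq:main} therefore yields $\sum_ew_e\mu_e\le1+\eps$. Now (i) follows by taking expectations in \eqref{eq:pietsch2}.

For (ii), fix an outcome and a pair $(\theta^*,\vartheta^*)$ at which the maximum is attained. The function $f(\theta):=d_\cX(X_\theta,X_{\theta^*})$ satisfies
\[
\|f\|\ge\lambda(\theta^*,\vartheta^*)\,d_\cX(X_{\theta^*},X_{\vartheta^*})
\quad\text{and}\quad
|f(\theta)-f(\vartheta)|\le d_\cX(X_\theta,X_\vartheta).
\]
So \eqref{eq:pietsch2} holds pathwise with distances in place of absolute increments, and we conclude as before.
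\end{proof}

The graded pair reduction of Lemma~\ref{lem:graded} below also gives explicit bounds, for every $p\ge1$. The next two statements are by-products that do not need Theorem~\ref{thm:main}. Their proofs are close in spirit to that of \cite[Theorem~1]{Bed}, which for power functions assumes slightly more than $p$ moments.

\begin{proposition}\label{prop:allpairs}
Let $p\ge1$. If a process on $n$ points with values in a metric space satisfies \eqref{eq:moment} for all pairs, then
\[
\EEE\Big[\max_{\theta\ne\vartheta}\frac{d_\cX(X_\theta,X_\vartheta)^p}{a(\theta,\vartheta)}\Big]\le88^p\,n.
\]
\end{proposition}

\begin{proof}
Let $d$ be the shortest path metric for the lengths $a^{1/p}$. Then $d\le a^{1/p}$, and by Minkowski's inequality each ratio $Q(\theta,\vartheta):=d_\cX(X_\theta,X_\vartheta)/d(\theta,\vartheta)$ has $L^p$-norm at most $1$. Lemma~\ref{lem:graded} with $A=\lceil10^p\rceil\le11^p$ gives $\max Q\le\sum_{j\ge0}4\cdot5^j\max_{U_j}Q$. The $L^p$-norm of this sum is at most $\sum_{j\ge0}4\cdot5^j(nA^{1-j})^{1/p}\le88\,n^{1/p}$.
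\end{proof}

This removes the logarithmic factor from the bound of \cite[Lemma~1.1]{KU}. In the following statement only, $\Theta$ may be infinite.

\begin{corollary}
Let $(\Theta,d_\Theta)$ be a metric space of diameter $\Delta\in]0,\infty[$ that can be covered by at most $C\eta^{-t}$ closed balls of radius $\eta$ for each $\eta\in]0,\Delta]$. Let $p\ge1$ and $q>t>0$, and assume \eqref{eq:moment} for all pairs with $a=Md_\Theta^{\,q}$. Then, for every at most countable $\overline\Theta\subseteq\Theta$ and every $\delta\in]0,\Delta]$,
\[
\EEE\Big[\sup_{\theta,\vartheta\in\overline\Theta,\ d_\Theta(\theta,\vartheta)\le\delta}d_\cX(X_\theta,X_\vartheta)^p\Big]\le K(p,q,t)\,M\,C\,\delta^{q-t}.
\]
\end{corollary}

\begin{proof}
By monotone convergence we may take $\overline\Theta$ finite. Let $T_k$ be the set of centres of a minimal cover with radius $\delta2^{-k}$. Fix $l$. Send each $\theta\in\overline\Theta$ to a nearest point of $T_l$, then by fixed nearest point maps to $T_{l-1},\dots,T_0$, and call the endpoint $\varphi(\theta)$. Then $d_\Theta(\theta,\varphi(\theta))\le2\delta$, and the $L^p$-norm of $\max_\theta d_\cX(X_\theta,X_{\varphi(\theta)})$ is at most
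\[
\big(\card(\overline\Theta)\,M(\delta2^{-l})^q\big)^{1/p}+\sum_{k\ge0}\big(\card(T_{k+1})\,M(\delta2^{-k})^q\big)^{1/p}.
\]
The first term vanishes as $l\to\infty$, and the series is bounded by a multiple of $(MC\delta^{q-t})^{1/p}$. There remain the pairs in $T_0$ at distance at most $5\delta$. By Proposition~\ref{prop:allpairs} the largest increment over them has $L^p$-norm at most $88\,(C\delta^{-t}M(5\delta)^q)^{1/p}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We begin with the graded pair reduction. It allows long pairs, provided that there are few of them.

\begin{lemma}\label{lem:graded}
Let $d$ be a metric on $\Theta$, possibly taking the value $\infty$, and let $A\ge2$ be an integer. There exist sets $U_j(\theta)$, $\theta\in\Theta$, $j\ge0$, of ordered pairs of distinct points at finite distance with the following properties.
\begin{itemize}
\item[1)] Each $U_j(\theta)$ has at most $A$ elements, and $U_j:=\bigcup_\theta U_j(\theta)$ has at most $nA^{1-j}$ elements.
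\item[2)] If $0<d(\theta,\vartheta)<\infty$, then there is a walk from $\theta$ to $\vartheta$ whose steps can be assigned levels $j\ge0$ as follows. The steps of level $j$ belong, up to orientation, to $U_j(\theta)\cup U_j(\vartheta)$, and their total length is at most $4\cdot5^j\,d(\theta,\vartheta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Treating the classes of points at finite distance separately, we may assume that $d$ is finite. Put $Z_0:=\Theta$, and suppose that $Z_j\neq\emptyset$ has been defined. If $\card(Z_j)\le A$, then $j$ is the last level, and we set $B_j(x):=Z_j$ and $\pi_j(x):=x$ for $x\in Z_j$.

Otherwise let $B_j(x)$ consist of $A$ points of $Z_j$ nearest to $x\in Z_j$, including $x$ itself, and let $r_j(x)$ be their largest distance from $x$. Run through $Z_j$ in order of nondecreasing $r_j$, and keep $x$ if $B_j(x)$ is disjoint from the sets of the points kept before. The kept points form $Z_{j+1}$, so $\card(Z_{j+1})\le\card(Z_j)/A$. For each $x\in Z_j$, the set $B_j(x)$ meets the set of a kept point $\pi_j(x)$ with $r_j(\pi_j(x))\le r_j(x)$. Hence $d(x,\pi_j(x))\le2r_j(x)$.

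For $\theta\in\Theta$ put $\theta_0:=\theta$ and $\theta_{j+1}:=\pi_j(\theta_j)$. Up to the last level define
\[
U_j(\theta):=\big\{(\theta_j,x)\mid x\in B_j(\theta_j)\cup\{\theta_{j+1}\},\ x\ne\theta_j\big\},
\]
and let $U_j(\theta):=\emptyset$ afterwards. Then 1) holds.

For 2), let $l$ be the first level with $\vartheta_l\in B_l(\theta_l)$ or $\theta_l\in B_l(\vartheta_l)$. It exists because the last level has this property. For $j<l$ both $r_j(\theta_j)$ and $r_j(\vartheta_j)$ are at most $d(\theta_j,\vartheta_j)$, so
\[
d(\theta_j,\theta_{j+1})+d(\vartheta_j,\vartheta_{j+1})\le4\,d(\theta_j,\vartheta_j).
\]
By induction $d(\theta_j,\vartheta_j)\le5^jd(\theta,\vartheta)$ for $j\le l$. The walk $\theta_0,\dots,\theta_l,\vartheta_l,\dots,\vartheta_0$, with steps of length zero omitted, is as required.
\end{proof}

\subsection{A short description of an admissible process}\label{sec:sketch}

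Fix $p>2$ and H\"older seminorms $(\|\cdot\|_e)_{e\in E}$ with weight functions $\lambda_e$. From now on $K$ denotes finite constants that depend on $p$ only. We set
\[
A:=\lceil2\cdot200^p\rceil,\quad r:=\lceil p\rceil+2,\quad B:=A^{r+2},\quad
\tau_j:=200^{-j},\quad b_j:=5^j\tau_j=40^{-j}.
\]
Let $d$ be the shortest path metric for the lengths $1/\max_e\lambda_e(\theta,\vartheta)\in\,]0,\infty]$, and take the sets $U_j(\theta)$ from Lemma~\ref{lem:graded}. They depend on the seminorms only. For $g=(x,x')\in U_j$ put $\nabla_gf:=(f(x)-f(x'))/d(x,x')$. We regard $E$ and $\Theta$ as disjoint, and attach seminorms $\|\cdot\|_{o,j}$ to each $o\in E\cup\Theta$ by
\[
\|f\|_{e,j}:=\|f\|_e,\qquad
\|f\|_{\theta,j}:=\max\big\{|\nabla_gf|\ \big|\ g\in U_0(\theta)\cup\dots\cup U_j(\theta)\big\},
\]
with $\max\emptyset:=0$. If $X$ is admissible, then Minkowski's inequality along paths gives
\begin{equation}\label{eq:adm}
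\EEE[|\nabla_gX|^p]\le1,\quad\text{and hence}\quad\EEE[\|X\|_{o,j}^p]\le A(j+1).
\end{equation}

Let $X$ be admissible. Take, all independent, the arrival times $(\Gamma_i)$ of a unit rate Poisson process, copies $X^i$ of $X$, and \emph{names} $h_i$, which are infinite words of independent uniform letters from $\{1,\dots,B\}$. Put
\[
f_i:=\Gamma_i^{-1/p}X^i.
\]
The triples $(\Gamma_i,X^i,h_i)$ form a Poisson point process. For every seminorm and every $y>0$,
\begin{equation}\label{eq:poisson}
\card\{i\mid\|f_i\|\ge y\}\ \text{ is Poisson distributed with mean }\ y^{-p}\,\EEE[\|X\|^p],
\end{equation}
provided that this mean is finite. We refer to \cite{LP} for marking, thinning, factorial moments and the Mecke formula.

For a word $\sigma$ of length $|\sigma|=j$ we write $i\sim\sigma$ if $h_i$ begins with $\sigma$. Let $[\,\cdot\,]$ denote rounding to an integer towards zero. For $g\in U_j$ define the \emph{table}
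\[
T_{j,g}(\sigma):=\sum_{i\sim\sigma}\tau_j\big[\nabla_gf_i/\tau_j\big],\qquad|\sigma|=j.
\]
For $o\in E\cup\Theta$ put
\[
I_j(o):=\{i\mid\|f_i\|_{o,j}\ge\tau_j\},\qquad
k_o(\sigma):=\card\{i\in I_{|\sigma|}(o)\mid i\sim\sigma\}.
\]
The sets $I_j(o)$ are almost surely finite and increase with $j$. The errors caused by rounding and by coinciding names will be measured by
\[
R_o:=41\card(I_0(o))+6\sum_{j\ge1}b_{j-1}\sum_{|\sigma|=j}\big(k_o(\sigma)-1\big)^+.
\]
The \emph{description} $S$ consists of all tables and of the integers $\lceil R_\theta\rceil$, $\theta\in\Theta$. It has no entries indexed by $E$. We write $\Ent$ for Shannon entropy.

\begin{lemma}\label{lem:size}
(i) For all $o\in E\cup\Theta$ we have $\EEE[R_o^r]\le K$. This remains true if an arbitrary deterministic function, with an independent name, is added to the family $(f_i)$.

(ii) We have $\Ent(S)\le Kn$. This remains true if the law of $X$ is first drawn at random from finitely many admissible laws.
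\end{lemma}

\begin{proof}
(i) By \eqref{eq:adm} and \eqref{eq:poisson}, $N_j:=\card(I_j(o))$ is Poisson distributed with mean at most $A(j+1)200^{jp}\le A^{j+1}$. An additional function increases it by at most one. In both cases $\EEE[N_j^{r+2}]\le KB^j$.

The sum $\sum_{|\sigma|=j}(k_o(\sigma)-1)^+$ is at most $N_j$. It vanishes unless two of these $N_j$ names agree in their first $j$ letters, and given the functions this has probability at most $N_j^2B^{-j}$. So its $r$-th moment is at most $B^{-j}\EEE[N_j^{r+2}]\le K$. Minkowski's inequality gives the claim.

(ii) The table $T_{j,g}/\tau_j$ is an integer vector with $B^j$ entries. By \eqref{eq:adm} and \eqref{eq:poisson} its expected $\ell^1$-norm is at most
\[
\sum_{l\ge1}\EEE\big[\card\{i\mid|\nabla_gf_i|\ge l\tau_j\}\big]\le\sum_{l\ge1}(l\tau_j)^{-p}\le2\cdot200^{jp}.
\]
Moreover $\EEE[\lceil R_\theta\rceil]\le K$ by (i). These two bounds are preserved under mixtures. Subadditivity of entropy and Lemma~\ref{lem:entropy}~(i) yield
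\[
\Ent(S)\le Kn+\sum_{j\ge0}nA^{1-j}\big(1+2\cdot200^{jp}\ln(2B^j+1)\big)\le Kn.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decode}
Let $e\in E$, and let $\theta\ne\vartheta$ satisfy $\lambda_e(\theta,\vartheta)>0$. There is a function $\widehat Y_{e,\theta,\vartheta}$ of the tables, the same for all admissible processes, such that almost surely
\begin{equation}\label{eq:decode}
\Big|\widehat Y_{e,\theta,\vartheta}-\sum_{i\in I_0(e)}\lambda_e(\theta,\vartheta)\big(f_i(\theta)-f_i(\vartheta)\big)\Big|\le R_e+R_\theta+R_\vartheta.
\end{equation}
\end{lemma}

\begin{proof}
We have $\lambda_e(\theta,\vartheta)\,d(\theta,\vartheta)\le1$. So Lemma~\ref{lem:graded} provides numbers $c_{j,g}$, $g\in U_j(\theta)\cup U_j(\vartheta)$, with $\sum_g|c_{j,g}|\le4\cdot5^j$, such that the linear forms
\[
z_j(f):=\sum_{l\ge j}\sum_gc_{l,g}\nabla_gf
\]
satisfy $z_0(f)=\lambda_e(\theta,\vartheta)(f(\theta)-f(\vartheta))$. Fix $J$ such that $U_j=\emptyset$ for $j\ge J$. Then $z_J=0$. Put
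\[
I_j:=I_j(e)\cup I_j(\theta)\cup I_j(\vartheta),\qquad
k(\sigma):=\card\{i\in I_{|\sigma|}\mid i\sim\sigma\}.
\]
Writing $z_{j+1}$ as $z_0$ minus the contributions of the levels $0,\dots,j$, we obtain
\begin{equation}\label{eq:small}
|z_{j+1}(f_i)|\le\Big(1+\sum_{l=0}^j4\cdot5^l\Big)\tau_j=5b_j\quad\text{for }i\notin I_j.
\end{equation}

Let $\phi_j(x):=\operatorname{sign}(x)(|x|-18b_j)^+$. Define $\widehat Y(\sigma):=0$ for $|\sigma|=J$ and, for $|\sigma|=j<J$,
\[
\widehat Y(\sigma):=\sum_gc_{j,g}T_{j,g}(\sigma)+\sum_{\sigma'}\phi_j\big(\widehat Y(\sigma')\big),
\]
where $\sigma'$ runs through the $B$ extensions of $\sigma$ by one letter. We let $\widehat Y_{e,\theta,\vartheta}$ be the value at the empty word. For $|\sigma|=j\le J$ put
\[
Y(\sigma):=\sum_{i\in I_j,\ i\sim\sigma}z_j(f_i),\qquad
G(\sigma):=6\sum_{\rho}b_{|\rho|-1}\big(k(\rho)-3\big)^+,
\]
where $\rho$ runs through the proper extensions of $\sigma$ of length at most $J$. We show by backward induction that
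\begin{equation}\label{eq:induction}
|\widehat Y(\sigma)-Y(\sigma)|\le40\,b_j\,k(\sigma)+G(\sigma).
\end{equation}

For $j=J$ the left-hand side is zero. Let $j<J$. For an extension $\sigma'$ by one letter, put
\[
Y'(\sigma'):=\sum_{i\in I_j,\ i\sim\sigma'}z_{j+1}(f_i),\qquad
G'(\sigma'):=6b_j\big(k(\sigma')-3\big)^++G(\sigma').
\]
Then $\sum_{\sigma'}G'(\sigma')=G(\sigma)$. The sums $Y(\sigma')$ and $Y'(\sigma')$ differ by at most $k(\sigma')$ terms, each covered by \eqref{eq:small}. Since $40b_{j+1}=b_j$, the induction hypothesis gives
\[
|\widehat Y(\sigma')-Y'(\sigma')|\le6b_jk(\sigma')+G(\sigma')\le18b_j+G'(\sigma').
\]
If no $i\in I_j$ satisfies $i\sim\sigma'$, then $Y'(\sigma')=0$, and hence
\[
|\phi_j(\widehat Y(\sigma'))-Y'(\sigma')|\le G'(\sigma').
\]
There are at most $k(\sigma)$ other extensions. For them the same difference is at most $36b_j+G'(\sigma')$, because $|\phi_j(x)-x|\le18b_j$.

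Finally, only indices in $I_j$ contribute to the tables $T_{j,g}$ that are used here. Therefore
\[
\Big|\sum_gc_{j,g}T_{j,g}(\sigma)-\sum_{i\in I_j,\ i\sim\sigma}(z_j-z_{j+1})(f_i)\Big|\le4\cdot5^j\tau_j\,k(\sigma)=4b_jk(\sigma).
\]
Adding these estimates proves \eqref{eq:induction}.

Now apply \eqref{eq:induction} to the empty word, and drop from $Y$ the indices in $I_0\setminus I_0(e)$. Each of them has $|z_0(f_i)|\le\|f_i\|_e<1$. So the left-hand side of \eqref{eq:decode} is at most $41\card(I_0)$ plus the value of $G$ at the empty word. Since
\[
(k(\rho)-3)^+\le(k_e(\rho)-1)^++(k_\theta(\rho)-1)^++(k_\vartheta(\rho)-1)^+,
\]
the claim follows.
\end{proof}

The numbers $R_\theta$ may be large at some points, but they are recorded in $S$ and can be subtracted. This leads to the following estimate of $\max_i\|f_i\|_e$:
\[
W_e=W_e(S):=\max\Big\{\big(|\widehat Y_{e,\theta,\vartheta}|-\lceil R_\theta\rceil-\lceil R_\vartheta\rceil\big)^+\ \Big|\ \theta\ne\vartheta,\ \lambda_e(\theta,\vartheta)>0\Big\}.
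\]
Put $\psi(x):=\min\{(x-1)^+,1\}$.

\begin{lemma}\label{lem:error}
Let $X$ be admissible, $e\in E$ and $y\ge1$. Then the random variable $D:=\psi(W_e/y)-\sum_i\psi(\|f_i\|_e/y)$ satisfies
\[
\EEE[|D|^\alpha]\le Ky^{-p-\alpha}\quad\text{for }\alpha=1,2.
\]
\end{lemma}

\begin{proof}
Write $a_i:=\|f_i\|_e$ and $\Sigma:=\sum_{i\in I_0(e)}a_i$. By \eqref{eq:poisson} the values $a_i\ge1$ form a Poisson process with intensity at most $px^{-p-1}dx$. Hence $\EEE[\Sigma]\le2$ and $\operatorname{Var}(\Sigma)\le p/(p-2)$.

Lemma~\ref{lem:decode}, used for all pairs, gives
\begin{equation}\label{eq:upper}
W_e\le\Sigma+R_e.
\end{equation}
For $i\in I_0(e)$ let $(\theta(f_i),\vartheta(f_i))$ be the first pair, in a fixed order, at which $\|f_i\|_e$ is attained. Lemma~\ref{lem:decode} for this pair bounds $W_e$ from below. Together with \eqref{eq:upper} we get
\begin{equation}\label{eq:twosided}
|W_e-a_i|\le\Delta_i:=(\Sigma-a_i)+R_e+2\lceil R_{\theta(f_i)}\rceil+2\lceil R_{\vartheta(f_i)}\rceil.
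\end{equation}
Let $y_0:=\max\{1,y/(4r)\}$ and $\nu:=\card\{i\mid a_i\ge y_0\}$. Then $\nu$ is Poisson distributed with mean at most $Ky^{-p}$. As $y_0\le y$, only the indices counted by $\nu$ contribute to the sum in $D$. We distinguish three cases.

On $\{\nu\ge2\}$ we have $|D|^\alpha\le\nu^2\le2\nu(\nu-1)$. This contributes at most $Ky^{-2p}\le Ky^{-p-\alpha}$.

On $\{\nu=1\}$ we have $|D|\le\Delta_i/y$ for the index $i$ in question, by \eqref{eq:twosided}. The Mecke formula expresses $\EEE[\sum_i\eins_{\{a_i\ge y_0\}}\Delta_i^\alpha]$ as an integral over functions $f$, against a measure of total mass $\EEE[\nu]$, of
\[
\EEE\Big[\big(\Sigma+R_e^f+2\lceil R^f_{\theta(f)}\rceil+2\lceil R^f_{\vartheta(f)}\rceil\big)^\alpha\Big].
\]
Here the superscript means that $f$ has been added with an independent name. The two points $\theta(f)$ and $\vartheta(f)$ are now deterministic, so this expectation is at most $K$ by Lemma~\ref{lem:size}~(i). The contribution is at most $Ky^{-p-\alpha}$.

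On $\{\nu=0\}$ we have $|D|\le\eins_{\{\Sigma+R_e>y\}}$ by \eqref{eq:upper}. First, $\pr(R_e>y/2)\le Ky^{-r}$. Second, suppose that $\nu=0$ and $\Sigma>y/2$. Then all summands of $\Sigma$ are smaller than $y/(4r)$, and therefore
\[
\sum_{i_1,\dots,i_r\in I_0(e)\text{ distinct}}a_{i_1}\cdots a_{i_r}\ \ge\ \prod_{l=0}^{r-1}\Big(\Sigma-\frac{ly}{4r}\Big)\ \ge\ (y/4)^r.
\]
The unconditional expectation of the left-hand side is $(\EEE[\Sigma])^r\le2^r$. By Markov's inequality this case contributes at most $Ky^{-r}\le Ky^{-p-\alpha}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rad}}

The claim is trivial for $m\le n$, so let $m>n$. For every sign vector $\xi$ choose an admissible process $X^\xi$, with moment vector $v^\xi\in\cK_E$. It suffices to bound $\EEE[\langle\xi,v^\xi\rangle]$ uniformly in this choice.

Given $\xi$, construct $(f_i,h_i)$ from $X^\xi$ as in Section~\ref{sec:sketch}, and put $\Psi_e:=\sum_i\psi(\|f_i\|_e)$. By \eqref{eq:poisson},
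\begin{equation}\label{eq:psi}
\EEE[\Psi_e\mid\xi]=v^\xi_e\int_1^2x^{-p}\,dx\quad\text{and}\quad\EEE[\Psi_e^2]\le2.
\end{equation}
So we have to bound $\EEE[\langle\xi,\Psi\rangle]$.

For each $k\ge0$ distribute the indices $i$ independently and uniformly into $2^k$ classes, and put $y_k:=2^{k/p}$. Within a class the times $2^{-k}\Gamma_i$ form a unit rate Poisson process. Thus, given $\xi$, the families $(y_kf_i,h_i)$ of the different classes are independent copies of the whole family $(f_i,h_i)$. Let $S^{k,1},\dots,S^{k,2^k}$ be their descriptions, and define
\[
V^k_e:=\sum_{l=1}^{2^k}\psi\big(W_e(S^{k,l})/y_k\big),\qquad e\in E.
\]
The vector $V^k$ is a fixed function of these descriptions, so $\Ent(V^k)\le K2^kn$ by Lemma~\ref{lem:size}~(ii). Given $\xi$, the difference $V^k_e-\Psi_e$ is a sum of $2^k=y_k^p$ independent copies of the variable $D$ from Lemma~\ref{lem:error} with $y=y_k$. Hence
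\begin{equation}\label{eq:Vk}
\EEE[(V^k_e-\Psi_e)^2]\le2^kKy_k^{-p-2}+\big(2^kKy_k^{-p-1}\big)^2\le K2^{-2k/p}.
\end{equation}
Put $V^{-1}:=0$. By \eqref{eq:psi} and \eqref{eq:Vk}, for all $k\ge0$,
\[
\EEE\big[|V^k-V^{k-1}|_2^2\big]\le Km2^{-2k/p}\quad\text{and}\quad\Ent(V^k-V^{k-1})\le K2^kn.
\]
Choose $k_*\ge0$ with $2^{k_*}\le m/n<2^{k_*+1}$. Lemma~\ref{lem:entropy}~(ii) and \eqref{eq:Vk} give
\begin{align*}
\EEE[\langle\xi,\Psi\rangle]
&\le\sum_{k=0}^{k_*}\EEE[\langle\xi,V^k-V^{k-1}\rangle]+\sum_{e\in E}\EEE[|\Psi_e-V_e^{k_*}|]\\
&\le K\sqrt{nm}\,\sum_{k=0}^{k_*}2^{k(1/2-1/p)}+Km2^{-k_*/p}.
\end{align*}
Because $p>2$, the geometric sum is bounded by a multiple of its last term. Both summands are then at most $Kn^{1/p}m^{1-1/p}$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

We first remove a fixed proportion of the terms.

\begin{lemma}\label{lem:colour}
Let $p>2$, let $(\|\cdot\|_e)_{e\in E}$ be a family of $m\ge1$ H\"older seminorms, and put $\eta:=800K_p'(n/m)^{1/p}$. Then there is $y\in[-1,1]^E$ with at least $m/200$ coordinates equal to $-1$ such that
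\begin{equation}\label{eq:colour}
\Big|\sum_{e\in E}y_e\|f\|_e^p\Big|\le\eta\sum_{e\in E}\|f\|_e^p\quad\text{for all }f\in\RRR^\Theta.
\end{equation}
\end{lemma}

\begin{proof}
We may replace $y$ by $-y$. So it suffices to find a solution of \eqref{eq:colour} in $[-1,1]^E$ with at least $m/100$ coordinates of modulus one. Assume that there is none.

Let $Q\subseteq\RRR^E$ be the convex hull of the vectors $\pm(\|f\|_e^p)_{e\in E}$ with $\sum_e\|f\|_e^p\le m/\eta$. This set is compact, as one sees by factoring out the common null space of the seminorms. Fix $\xi\in\{-1,1\}^E$. By the minimax theorem, $\langle\xi-u,y\rangle$ has a saddle point $(y,u)$, where $y\in[-1,1]^E$ maximizes and $u\in Q$ minimizes. The value is nonnegative because $0$ lies in the cube. Thus
\[
\max_{u'\in Q}\langle u',y\rangle=\langle u,y\rangle\le\langle\xi,y\rangle\le m,
\]
which by homogeneity is \eqref{eq:colour}. By assumption, fewer than $m/100$ coordinates of $y$ have modulus one. At all other coordinates $u_e=\xi_e$, since $y$ maximizes $\langle\xi-u,\cdot\rangle$ over the cube.

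Write $u=v-v'$, where $v$ and $v'$ are finite sums of vectors $(\|f\|_e^p)_{e\in E}$ and $\sum_e(v_e+v_e')\le m/\eta$. Every such finite sum is the moment vector of a finitely valued process. Put
\[
F:=\{e\in E\mid u_e=\xi_e,\ v_e+v_e'\le100/\eta\}.
\]
Then $\card(E\setminus F)\le m/50$, and the restrictions of $\eta v/100$ and $\eta v'/100$ to $F$ belong to $\cK_F$. We have shown that for \emph{every} $\xi$ there is a set $F$ with $\card(E\setminus F)\le m/50$ and
\begin{equation}\label{eq:cover}
\xi|_F\in P_F:=\{-1,1\}^F\cap\frac{100}\eta(\cK_F-\cK_F).
\end{equation}

Now fix a set $F$ of this size with $P_F\ne\emptyset$, and let $\xi$ be uniformly distributed. Put $Z:=\max_{s\in P_F}\langle\xi|_F,s\rangle$. Proposition~\ref{prop:rad} for the subfamily $F$ gives
\[
\EEE[Z]\le\frac{200}\eta K_p'n^{1/p}m^{1-1/p}=\frac m4.
\]
Changing one sign changes $Z$ by at most $2$, and \eqref{eq:cover} implies $Z=\card(F)\ge0.98m$. By the bounded differences inequality, \eqref{eq:cover} has probability at most $\exp(-0.73^2m/2)\le\exp(-m/4)$. The number of sets $F$ is at most $\sum_{l\le m/50}\binom ml\le\exp(m/10)$. So these events cannot cover all sign vectors, a contradiction.
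\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with all weights equal to one. As long as the number $m$ of nonzero weights exceeds $K_pn\eps^{-p}$, apply Lemma~\ref{lem:colour} to the H\"older seminorms $w_e^{1/p}\|\cdot\|_e$ with $w_e>0$, and replace $w_e$ by $w_e(1+y_e)\ge0$.

Let $m_l$ be the number of nonzero weights before step $l$. Then $m_{l+1}\le\frac{199}{200}m_l$, so the procedure stops. Step $l$ changes the energy of every function by a factor in $[1-\eta_l,1+\eta_l]$, where $\eta_l=800K_p'(n/m_l)^{1/p}$. Summing backwards from the last step, we obtain
\[
\sum_l\eta_l\le\frac{800\,K_p'\,K_p^{-1/p}\,\eps}{1-(199/200)^{1/p}}\le\frac\eps2
\]
if $K_p$ is large enough. The accumulated factor then lies between $1-\eps/2$ and $\exp(\eps/2)\le1+\eps$. This proves \eqref{eq:main}.
\end{proof}

\appendix
\section{Two entropy inequalities}

For a discrete random variable $V$ we write $\Ent(V):=-\sum_v\pr(V=v)\ln\pr(V=v)$. The $\ell^1$- and $\ell^2$-norms are denoted by $|\cdot|_1$ and $|\cdot|_2$. Both statements below are standard; for the second one compare \cite{RZ}.

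\begin{lemma}\label{lem:entropy}
(i) If $V$ takes values in $\ZZZ^l$, then $\Ent(V)\le1+\EEE[|V|_1]\ln(2l+1)$.

(ii) Let $\xi$ be uniformly distributed on $\{-1,1\}^E$. Let $V$ be a discrete, square integrable random vector in $\RRR^E$ with finite entropy, which may depend on $\xi$ in any way. Then
\[
\EEE[\langle\xi,V\rangle]\le\sqrt{2\,\Ent(V)\,\EEE[|V|_2^2]}.
\]
\end{lemma}

\begin{proof}
(i) The function $\pi(v):=(1+1/l)^{-l}(2l+1)^{-|v|_1}$ is a probability mass function on $\ZZZ^l$, and $\Ent(V)\le\EEE[-\ln\pi(V)]$.

(ii) Let $s>0$ and $\pr(V=v)>0$. By Jensen's inequality,
\[
s\,\EEE[\langle\xi,v\rangle\mid V=v]\le\ln\frac{\EEE[\exp(s\langle\xi,v\rangle)]}{\pr(V=v)}\le\frac{s^2|v|_2^2}2-\ln\pr(V=v).
\]
Average over $v$ and optimize over $s$.
\end{proof}

\end{document}
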